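# Letting the Entrant Win: Accommodation versus Exclusion in Local Allocation under Scalable Entry

Claude

*Autonomous unpublished manuscript*

## Abstract

A scarce opportunity is contested by $K$ commitment-limited intended users with value $v_C$ and an automated entrant with lower value $v_D$. Odahara (2026) found the strongest-rival rule that maximizes the users' surplus while keeping the entrant out. We ask whether keeping it out is in their interest. With a single entrant it is not, once $K\ge 1+v_C/v_D$. We find the exact optimum over strongest-rival rules, symmetric user policies, and multi-account entrant best responses under which the entrant never loses money. The entrant posts a reserve and wins for free when no user meets it. This rent lowers the burdens needed to prevent imitation. If $v_D$ is at most the commitment cap, the best surplus under exclusion tends to $v_C-v_D$ as $K$ grows, while the optimum tends to $v_C-v_D+v_De^{-v_C/v_D}$. Allowing entrant losses can multiply this limiting gain by at most $e$. For a one-account entrant, we solve the problem with no condition on losses. With two or more competing multi-account entrants that never lose money, exclusion is again optimal.

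## 1 Introduction

An operator that cares only about fans would seem to have no reason to hand a ticket to a bot. We show that it can have one. The setting is that of Odahara (2026). There are $K$ intended users who value one opportunity at $v_C$ but can post only limited commitments. A scalable entrant values it at $v_D<v_C$ and can post any commitment up to a cap of one. A local rule treats each account according to its own commitment and that of its strongest rival. Odahara characterizes the local rule that is best for intended users subject to the entrant staying out. We keep the rule class and the objective, and remove that requirement.

Exclusion is expensive because an excluded entrant has nothing to lose. Every commitment must be unprofitable for it, and intended users bear the burdens that make it so. Congestion helps to tell the two apart, but only through the difference between facing $K-1$ rivals and facing $K$. This advantage fades as the market grows. We show that exclusion never yields more than $v_C-v_D+2v_D/(K+1)$.

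Suppose instead that the entrant posts a commitment $z$ and receives the opportunity for free when all users are below $z$. It now has a rent, which it gives up by outbidding its own account. Every commitment above $z$ can therefore offer the entrant that same rent without attracting it. The operator pays once, while every user above $z$ obtains relief. The level $z$ is a conventional reserve, with the entrant as claimant when it is not met. Leaving the opportunity unallocated in those states would not work, because the entrant would again have nothing to lose.

**Contributions.** We obtain three groups of results.

First, we solve the design problem against one multi-account entrant, for every $K$ and every capacity distribution in the model. The comparison covers all designs in which either the entrant never loses money or the rule never rewards it for a stronger rival. The optimal rule has a reserve and three congestion bands. A single integral decides whether the reserve should be positive, and it always should when $K\ge1+v_C/v_D$.

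Second, the gain persists in thick markets. For $v_D\le1$ it tends to $v_De^{-v_C/v_D}$, and the entrant's winning probability tends to $e^{-v_C/v_D}$. For $v_D<1$, a two-price auction that refunds all losers attains this limit.

Third, we examine the boundaries of the result. In Odahara's original game, where the entrant has one account, we find the optimum over all local rules with neither restriction. For a multi-account entrant with $v_D\le1$, dropping both restrictions raises the limiting gain by a factor of at most $e$. Under either restriction, a second entrant removes the gain. Finally, a perturbed local rule nearly attains the value of our first result in every equilibrium in which users avoid dominated actions.

**Scope and interpretation.** All optimality claims concern local rules, a known number of users, and common, independently randomized one-account user policies. The objective gives no weight to the entrant or to revenue. The improvement is ex ante: relative to exclusion, users above the reserve weakly gain and users below it receive nothing. We bound, but do not determine, the optimum over multi-account designs that satisfy neither restriction.

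**Relation to prior work.** The model and the three congestion bands are due to Odahara (2026). We also borrow that paper's pointwise duality, quantile representation, and comparison of a portfolio with its top account. Its appendix considers one accommodating rule, a capacity-capped second-price auction, which serves users poorly in its benchmark. It does not optimize over rules that serve the entrant.

Leaving a rent to the imitating type in order to relax screening is a classical idea (Wilson, 1977; Miyazaki, 1977; Spence, 1978). The closest allocation result is that of Che, Gale, and Kim (2013), whose utilitarian optimum pays cash to discourage low-value agents from claiming a good. Here the operator cannot pay cash, the recipient has zero welfare weight, and it can collect its rent with one account while imitating with another. The rent must therefore be paid in allocation, in states that imitation destroys.

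Our objective is the residual surplus of Hartline and Roughgarden (2008). False-name manipulation is studied by Yokoo, Sakurai, and Matsubara (2004) and Pan et al. (2026). Mazorra and Della Penna (2023) deter it by shrinking a shared reward as identities multiply. Those papers ask when participants prefer a single identity. We ask how much rent to leave to a participant whom the operator does not wish to serve.

## 2 Model and Design Class

There is one indivisible opportunity and there are $K\ge2$ intended users with common value $v_C>1$. Their private capacities are independent draws from a strictly increasing, absolutely continuous CDF $F$ on $[0,1]$, with density positive almost everywhere. A user with capacity $\kappa$ submits one commitment in $[0,\kappa]$. The entrant has value $v_D\in(0,v_C)$. All players move simultaneously. Write

$$Q=F^{-1},\qquad \theta=v_C/v_D,\qquad \beta=1-1/K,$$

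and let $\vee$ denote the maximum.

A *local rule* is a Borel pair $(x,r)$. An account with commitment $a$ and strongest rival commitment $m$ receives allocation probability $x(a,m)$ and bears retained burden $r(a,m)$, where

$$0\le x(a,m)\le\mathbf 1\{m<a\},\qquad 0\le r(a,m)\le a.$$

The account's payoff is $w_C=v_Cx-r$ to a user and $w_D=v_Dx-r$ to the entrant.

**Entrant actions.** A *multi-account* entrant submits a finite, possibly empty, portfolio of commitments in $[0,1]$ and receives the sum of their payoffs. Its accounts count as rivals of one another. A *one-account* entrant submits at most one commitment.

**Designs.** A *design* consists of a local rule, a common capacity-feasible user policy with independent randomization, and a possibly mixed entrant best response. Its *surplus* is the expected sum of the users' payoffs. Our upper bounds do not require users to optimize. The designs that attain them are Bayesian Nash equilibria in which every user type optimizes.

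**Regular designs.** A design is *unbonded* if the entrant's payoff is nonnegative at almost every submitted profile. The term reflects what is ruled out: an account that forfeits money when outbid acts as a bond against its owner outbidding it. A rule is *congestion-monotone* if $w_D(a,m)$ is nonincreasing in $m$. A multi-account design is *regular* if it is unbonded or its rule is congestion-monotone. Every multi-account design in which the entrant stays out is regular. Let $V$ be the supremum of surplus over regular designs.

## 3 The Optimal Rule: A Reserve Held by the Entrant

Fix a reserve quantile $p\in[0,1)$ and put $z=Q(p)$. Under full commitment, an entrant who posts $z$ and pays nothing earns $v_Dp^K$. Measure congestion by $t=p\vee F(m)$. For a user, $t$ has the law $\mu_C^p$ on $[p,1]$ with CDF $t^{K-1}$. For the entrant, it has the law $\mu_D^p$ with CDF $t^K$. Both laws have an atom at $p$ when $p>0$.

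For an own quantile $s\in(p,1]$, a *treatment at* $(s,p)$ is a measurable pair $(\xi,\rho)$ on $[p,1]$ with $0\le\xi(t)\le\mathbf 1\{t<s\}$ and $0\le\rho(t)\le Q(s)$. Its payoffs to a user and to the entrant are

$$U_p=\int(v_C\xi-\rho)\,d\mu_C^p,\qquad S_p=\int(v_D\xi-\rho)\,d\mu_D^p.$$

Define

$$u(s,p)=\sup\{U_p: S_p\le v_Dp^K\},\qquad W(p)=K\int_p^1u(s,p)\,ds, \tag{1}$$

where the supremum is over treatments at $(s,p)$. Set $W(1)=0$.

**The bands above the reserve.** Let $\ell(t)=t$ for $t>p$ and $\ell(p)=\beta p$. Then $\beta\,d\mu_D^p=\ell\,d\mu_C^p$. For every $q>0$,

$$U_p-\frac{\beta}{q}S_p=\int\Big[\Big(v_C-\frac{v_D\ell}{q}\Big)\xi+\Big(\frac{\ell}{q}-1\Big)\rho\Big]d\mu_C^p. \tag{2}$$

The integrand favors retention when $\ell>q$ and allocation when $\ell<\theta q$. With $a=Q(s)$, let $q(s,p)$ be the largest $q\in[p/\theta,1]$ such that

$$v_D\big(\min\{s,\theta q\}^K-p^K\big)\le a\,\mu_D^p(\ell\ge q). \tag{3}$$

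**Lemma 1 (Fixed-action optimum).** *The cutoff $q=q(s,p)$ exists and lies in $(p/\theta,1)$. For some $\alpha\in[0,1]$, which can be taken to be one unless $q=\beta p$, the treatment*

$$\xi(t)=\mathbf 1\{t<\min(s,\theta q)\},\qquad \rho(t)=a\mathbf 1\{\ell(t)>q\}+\alpha a\mathbf 1\{\ell(t)=q\} \tag{4}$$

*attains $u(s,p)$ and has $S_p=v_Dp^K$. The value $u(s,p)$ is positive and strictly increasing in $s$. If $p\le q(s,0)$, then $q(s,p)\ge q(s,0)$ and*

$$q(s,p)^K=\max\Big\{1-\frac{v_D(s^K-p^K)}{a},\ \frac{a+v_Dp^K}{a+v_D\theta^K}\Big\}. \tag{5}$$

The proof is in Section S.1. The *reserve rule* $R_p$ has two parts.

- A commitment $a\le z$ is always refunded, and wins if it is strictly highest.
- A commitment $a>z$ receives treatment (4), with $s=F(a)$ and $t=p\vee F(m)$.

The rule $R_0$ is the three-band rule of Odahara (2026), and posting zero is equivalent to staying out. Theorem 2 and Corollaries 7 and 8 of that paper show that $W(0)$ is the largest surplus of a design in which the entrant stays out, whether it has one account or many.

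**Theorem 2 (Optimal regular design).** *For every $p\in[0,1)$, full commitment by users and a single entrant account at $z=Q(p)$ form an equilibrium of $R_p$ with a multi-account entrant. This design is unbonded, its rule is congestion-monotone, and its surplus is $W(p)$. Every type above $z$ uniquely prefers full commitment. Moreover,*

$$V=\max_{0\le p<1}W(p).$$

*Proof.* A user earns zero from $a\le z$ and $u(F(a),p)$ from $a>z$. Lemma 1 gives the users' incentives and the surplus.

A single entrant account earns $v_DF(a)^K\le v_Dp^K$ at $a\le z$, with equality at $z$. It earns exactly $v_Dp^K$ at $a>z$. Under $R_p$, allocation is nonincreasing in $m$ and retention is nondecreasing in $m$. The top account of a portfolio therefore earns no more than it would alone, and the other accounts earn at most zero. Hence posting $z$ is a best response. That account is always refunded.

Lemma 6(c) below shows that no regular design has surplus above $\sup_pW(p)$. Section S.1 shows that this supremum is attained. ∎

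**When to accommodate.** Serving the entrant with a small probability $\varepsilon=p^K$ costs users at most $v_C\varepsilon$. It also relaxes the entrant constraint by $v_D\varepsilon$ at every commitment above the reserve. The total shadow price of these constraints at the exclusion optimum is

$$\Lambda=(K-1)\int_0^1\frac{ds}{q(s,0)}\in(K-1,\infty].$$

This marginal comparison decides the global question.

**Corollary 3 (Accommodation from primitives).** *Exclusion is optimal among regular designs if and only if $v_D\Lambda\le v_C$. In particular, $V>W(0)$ for every $F$ whenever $K\ge1+\theta$.*

The proof is in Section S.2. For an illustration, take Odahara's benchmark $K=2$, $F(a)=a$, and $v_C=1.5$. For $v_D\ge0.75$, formula (5) gives

$$v_D\Lambda=1+\int_{0.75}^{v_D}\sqrt{1+2.25/w}\,dw.$$

Exclusion is thus optimal among regular designs at $v_D=0.95$ but not at $v_D=1.2$. With three or more users, it is suboptimal at every $v_D\ge0.75$.

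**Thick markets.** Let $H(y)=y(1-\ln y)$ on $(0,1]$, with $H(0)=0$ and $H(y)=1$ for $y\ge1$. For $\varepsilon\in[0,1]$, define

$$\Phi(\varepsilon)=(v_C-v_D)H(\varepsilon+1/v_D)+v_DH(\varepsilon)-v_C\varepsilon.$$

This function is strictly concave, with $\Phi'(0+)=\infty$ and $\Phi'(1)=-v_C$. It has a unique maximizer $\varepsilon^*\in(0,1)$.

**Theorem 4 (The gain persists).** *For every $K$,*

$$W(0)\le v_C-v_D+\frac{2v_D}{K+1}. \tag{6}$$

*Fix $F$, $v_C$, and $v_D$, and let $K\to\infty$. Then $W(0)\to\Phi(0)$ and $V\to\Phi(\varepsilon^*)>\Phi(0)$. Under optimal reserve rules, the entrant's winning probability tends to $\varepsilon^*$. If $v_D\le1$, then*

$$\Phi(0)=v_C-v_D,\qquad \varepsilon^*=e^{-\theta},\qquad \Phi(\varepsilon^*)=v_C-v_D+v_De^{-\theta}.$$

*Proof sketch.* In a thick market, a user and the entrant face nearly the same congestion. A user above the reserve thus earns about $v_C-v_D$ per unit of allocation, plus the entrant's rent $v_D\varepsilon$. On average about $\ln(1/\varepsilon)$ users are above the reserve. For $v_D\le1$, total surplus approaches $(v_C-v_D)(1-\varepsilon)+v_D\varepsilon\ln(1/\varepsilon)$, which peaks at $e^{-\theta}$. Section S.3 gives the full proof. ∎

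For $v_D<1$, neither holdback nor forfeiture by losers is needed to reach this limit.

**Proposition 5 (A two-price auction).** *Let $p=(K-1)/(K-1+\theta)$ and suppose $z=Q(p)\ge v_D$, as holds for large $K$ when $v_D<1$. Allocate to the unique leader, charge it $v_D$ if its strongest rival exceeds $z$, and make no other charge. Then full commitment is weakly dominant for users. Posting $z$ is optimal for the entrant, among all portfolios, at every user profile whose maximum differs from $z$. The resulting surplus is*

$$v_C-v_D+v_D\Big(1+\frac{\theta}{K-1}\Big)^{-(K-1)}>v_C-v_D+v_De^{-\theta}.$$

*Proof.* A charged leader has $a>m>z\ge v_D$, so the rule is feasible. A user's price is below $v_C$ and does not depend on her own commitment, which gives dominance. If all users are below $z$, posting $z$ earns the entrant its maximum possible payoff $v_D$. If some user is above $z$, every portfolio earns zero.

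A user wins with probability $1-p^K$, and pays unless she is the only user above $z$. Surplus is therefore

$$(v_C-v_D)(1-p^K)+v_DK(1-p)p^{K-1}=v_C-v_D+v_Dp^{K-1}\big[K-(K-1+\theta)p\big].$$

The bracket equals one. ∎

With uniform capacities, $(v_C,v_D)=(1.5,0.95)$, and $K=31$, the reserve is exactly $0.95$. The auction yields $0.55+0.95^{31}>0.753$. By (6), every exclusion design yields less than $0.61$. The gain exceeds 23%.

## 4 Joint-Design Bounds and Robustness

A general design may involve shading or pooling by users, and a random portfolio for the entrant. The next lemma reduces it to treatments above a reserve.

**Lemma 6 (Reserve reduction).** *Fix a design. For almost every realization of the entrant's action, there are $p\in[0,1]$ and treatments $(\xi_s,\rho_s)$ at $(s,p)$, for $s>p$, such that conditional surplus is at most $K\int_p^1U_p(\xi_s,\rho_s)\,ds$. They satisfy the following bounds.*

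*(a) In every design,*

$$\int_{(p,1]}(v_D\xi_s-\rho_s)\,d\mu_D^p\le(v_D+Q(s))\,p^K. \tag{7}$$

*(b) In a multi-account design, there is a function $c\ge0$ with $\int_p^1c(t)\,dt^K\le v_Dp^K$ such that $S_p(\xi_s,\rho_s)\le v_Dp^K+s^Kc(s)$.*

*(c) In a regular design, $S_p(\xi_s,\rho_s)\le v_Dp^K$ for almost every $s$.*

*Proof.* Almost every realized action is a best response. In an unbonded design, almost every realized action also has an almost surely nonnegative payoff. Fix such an action. Let $\pi\ge0$ be its expected payoff and $z$ its largest commitment, with $z=0$ if it is empty.

Let $G$ be the CDF of a user's commitment and $Q_G$ its quantile function, with $Q_G(0)=0$. Capacity feasibility gives $Q_G\le Q$. Represent commitments as $Q_G$ applied to independent uniform variables. The largest user commitment is then $M=Q_G(T)$, where $T$ has CDF $t^K$. Put $p=G(z)$, so that $Q_G(t)\le z$ exactly when $t\le p$.

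A user with quantile $s\le p$ cannot win and earns at most zero. For $s>p$, put $a=Q_G(s)>z$ and

$$(\xi_s,\rho_s)(t)=(x,r)\big(a,\ z\vee Q_G(t)\big).$$

This is a treatment at $(s,p)$. The user's payoff is $U_p(\xi_s,\rho_s)$, and $S_p(\xi_s,\rho_s)=\mathbb E\,w_D(a,z\vee M)$.

For $t>p$, let $c(t)=r(z,Q_G(t))$. When $T>p$, the entrant wins nothing and pays at least $c(T)$. Hence

$$0\le\pi\le v_Dp^K-\int_p^1c(t)\,dt^K. \tag{8}$$

A single account at $a$ loses at most $Q(s)$ when $T\le p$. Its expected payoff is at most $\pi$, which proves (a).

The portfolio $\{a,z\}$ earns $S_p(\xi_s,\rho_s)-s^Kc(s)-\int_s^1c(t)\,dt^K$. This is at most $\pi$, so (8) proves (b).

If the design is unbonded, then $c=0$ almost everywhere and (b) gives (c). If the rule is congestion-monotone, then $S_p(\xi_s,\rho_s)\le\mathbb E\,w_D(a,M)\le\pi\le v_Dp^K$. ∎

**One account.** A one-account entrant must vacate the reserve in order to imitate. The rule can then punish a high commitment whenever no rival stands at or above the reserve. Let $u_1(s,p)$ be the supremum of $U_p$ over treatments satisfying (7), and put $W_1(p)=K\int_p^1u_1(s,p)\,ds$.

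**Theorem 7 (One-account optimum).** *The supremum of surplus over all one-account designs is $V_1=\sup_pW_1(p)$, and each $W_1(p)$ with $p<1$ is attained in a full-commitment equilibrium. Exclusion is optimal among these designs if and only if*

$$(K-1)\int_0^1\frac{2v_D+Q(s)}{q(s,0)}\,ds\le v_C. \tag{9}$$

*If $v_D\le1$, then $V_1\to v_C-v_D+v_De^{-v_C/(1+2v_D)}$ as $K\to\infty$.*

Section S.4 gives the rule and the proof. In the two-user uniform benchmark, the left side of (9) exceeds $2v_D+1/2$. At $v_C=1.5$, exclusion is therefore suboptimal in the original game for every $v_D\ge0.5$. This includes every value that Odahara uses to illustrate the three-band rule. The one-account rule need not withstand a second entrant account.

**Bonded entrants.** By Lemma 6(a), $V_1$ also bounds the surplus of every multi-account design. Part (b) gives a second bound, proved in Section S.3.

**Corollary 8 (All multi-account designs).** *Every multi-account design, regular or not, has surplus at most*

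$$v_C-v_D+v_De^{1-\theta}+\frac{2v_C}{K+1}.$$

For $v_D\le1$, the reserve rule thus secures, in the limit, at least a fraction $1/e$ of the largest possible gain over exclusion.

**Competing entrants.** Accommodation works by giving the entrant a rent to protect. Competition eliminates that rent for at least one entrant.

**Proposition 9 (Competition restores exclusion).** *Suppose there are finitely many, and at least two, multi-account entrants with value $v_D$. They randomize independently, and each best responds to the others and to a common, independently randomized user policy. If all entrants are unbonded, or the rule is congestion-monotone, then surplus is at most $W(0)$.*

The proof is in Section S.5. The bound is attained by $R_0$ with all entrants staying out. Under these conditions, exclusion can be derived rather than imposed. When $K\ge1+\theta$, intended users are strictly better off facing one entrant than facing two.

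**Equilibrium selection.** Under $R_p$, the entrant is indifferent between the reserve and higher commitments, and other equilibria can be poor. For example, $R_0$ has an equilibrium in which the entrant posts one, all users post zero, and surplus is zero. A perturbation removes this problem under a standard refinement. Call a commitment *dominated* for a user if another feasible commitment gives a weakly higher payoff at every $m$ and a strictly higher payoff at some $m$.

**Proposition 10 (Selection).** *Suppose there is one multi-account entrant. For every $\eta>0$, some local rule has an equilibrium in which users choose only undominated commitments, and every such equilibrium, symmetric or not, has surplus at least $V-\eta$.*

The proof is in Section S.6.

## 5 Conclusion

An operator restricted to local rules can serve intended users better by sometimes letting a single scalable entrant win. Among regular designs, the optimum places the entrant at a reserve and uses its rent to relax screening above that reserve. The reserve is positive whenever $K\ge1+v_C/v_D$, and its benefit survives as the market grows. With competing entrants, exclusion is again optimal in this class. The exact optimum for one bonded multi-account entrant under nonmonotone rules remains open. It lies between $V$ and the bounds of Theorem 7 and Corollary 8.

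# Technical Appendix

## S.1 Complete Proof of the Optimal Rule

*Proof of Lemma 1.* The left side of (3) is continuous and nondecreasing in $q$, and vanishes at $p/\theta$. The right side is nonincreasing, left-continuous, and at least $a(1-(p\vee q)^K)$. Hence (3) holds just above $p/\theta$. It fails at $q=1$, where the right side is zero. Its solutions therefore form a closed interval whose upper end $q$ lies in $(p/\theta,1)$.

Approaching $q$ from above gives

$$a\,\mu_D^p(\ell>q)\le v_D\big(\min\{s,\theta q\}^K-p^K\big)\le a\,\mu_D^p(\ell\ge q).$$

Choose $\alpha$ so that $\int\rho\,d\mu_D^p$ equals the middle term. The set $\{\ell=q\}$ is null unless $q=\beta p$, and we take $\alpha=1$ when it is null. Since $p<\min\{s,\theta q\}$, we have $\int\xi\,d\mu_D^p=\min\{s,\theta q\}^K$. Thus $S_p=v_Dp^K$. The upper level sets of $q(\cdot,p)$ are described by (3), so $q$ and $\alpha$ are Borel in $s$.

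Treatment (4) maximizes the integrand of (2) at every $t$. This includes $t=p$, because $\ell(p)\le p<\theta q$. If $U_p^*$ is its user payoff, every treatment feasible in (1) satisfies

$$U_p\le U_p-\frac{\beta}{q}\big(S_p-v_Dp^K\big)\le U_p^*. \tag{S.1}$$

This proves optimality.

Let $s'>s$. The optimal treatment at $s$ is feasible at $s'$. It retains less than $Q(s')$ on the set $\{\ell>q(s',p)\}$, which has positive measure. The second inequality in (S.1), applied at $s'$, is therefore strict, and $u(s,p)<u(s',p)$. The zero treatment gives $u\ge0$, so strict increase on $(p,1]$ gives $u>0$.

Finally, $\mu_D^p(\ell\ge q)=1-q^K$ for $q\ge p$. If $p\le q(s,0)$, then $q(s,0)$ satisfies (3), so $q(s,p)\ge q(s,0)\ge p$. In this range, (3) holds exactly when $q^K$ is at most one of the two entries in (5). ∎

*Attainment in Theorem 2.* By (S.1),

$$u(s,p)=\min_{q>0}\Big\{\frac{\beta v_Dp^K}{q}+\int\Big[\Big(v_C-\frac{v_D\ell}{q}\Big)_+\mathbf 1\{t<s\}+a\Big(\frac{\ell}{q}-1\Big)_+\Big]d\mu_C^p\Big\}.$$

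For fixed $q$ and $s$, the expression in braces is continuous in $p\in[0,s)$. Hence $u(s,\cdot)$ is upper semicontinuous. Since $0\le u\le v_C$, the reverse Fatou lemma shows that $W$ is upper semicontinuous on $[0,1]$. It therefore has a maximizer, which is below one because $W(0)>0=W(1)$. ∎

## S.2 The Accommodation Threshold

*Proof of Corollary 3.* Put $\varepsilon=p^K$ and $\lambda(s)=(K-1)/q(s,0)$. By (2) and Lemma 1, every treatment at $(s,0)$ satisfies

$$KU_0\le Ku(s,0)+\lambda(s)S_0. \tag{S.2}$$

For $s>p$, extend the optimal treatment at $(s,p)$ to $[0,p)$ by its value at $p$. This preserves both payoffs, so

$$Ku(s,p)\le Ku(s,0)+\lambda(s)v_D\varepsilon.$$

For $s\le p$, apply (S.2) to $\xi=\mathbf 1\{t<s\}$ and $\rho=0$. Since $s^K\le\varepsilon$,

$$Kv_Cs^{K-1}\le Ku(s,0)+\lambda(s)v_D\varepsilon.$$

Integrating these two bounds gives $W(p)+v_C\varepsilon\le W(0)+v_D\Lambda\varepsilon$. Thus $v_D\Lambda\le v_C$ implies that exclusion is optimal.

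For the converse, we first show that

$$u(s,p)\ge u(s,0)\qquad\text{for all }s>p. \tag{S.3}$$

Under the optimal treatment at $(s,0)$, the entrant's state payoff is nonincreasing in $t$ and has mean zero. Its integral over $(p,1]$ is therefore nonpositive. Keep this treatment on $(p,1]$ and allocate for free at $t=p$. The result is feasible in (1) and gives the user at least $u(s,0)$. This proves (S.3).

Now fix $s>0$, and take $p<s$ with $p\le q(s,0)$. Then $q=q(s,p)\ge p$. The extended optimal treatment at $(s,p)$ therefore maximizes $U_0-(\beta/q)S_0$ over treatments at $(s,0)$. Comparing it with the optimum at $(s,0)$ gives

$$K\big[u(s,p)-u(s,0)\big]\ge\frac{K-1}{q(s,p)}\,v_D\varepsilon.$$

By (5), $q(s,p)\to q(s,0)$ as $p\downarrow0$. Also $K\int_0^pu(s,0)\,ds\le v_C\varepsilon$. Fatou's lemma, which applies by (S.3), yields

$$\liminf_{p\downarrow0}\frac{W(p)-W(0)}{p^K}\ge v_D\Lambda-v_C.$$

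So $v_D\Lambda>v_C$ implies $V>W(0)$. The last claim follows from $\Lambda>K-1$. ∎

## S.3 Thick Markets

We use two elementary facts. For $b\ge\varepsilon$ and $k>0$,

$$\int_\varepsilon^1\min\{y,b\}\,\frac{dy}{y}=H(b)-\varepsilon,\qquad \max_{y\ge0}\,[H(y)-ky]=e^{-k}, \tag{S.4}$$

and the maximum is attained at $y=e^{-k}$.

**Lemma S.1 (Surplus estimate).** *Let $\varepsilon=p^K$. Consider a measurable family of treatments at $(s,p)$, and put $X_s=\int\xi_s\,d\mu_D^p$. Suppose $(v_C-v_D)X_s+S_p(\xi_s,\rho_s)\le\varphi(s^K)$ for almost every $s$, where $\varphi\ge0$. Then*

$$K\int_p^1U_p(\xi_s,\rho_s)\,ds\le\frac{2v_C}{K+1}+(K-1)\int_p^1\varphi(s^K)\,ds\le\frac{2v_C}{K+1}+\int_\varepsilon^1\varphi(y)\,\frac{dy}{y}.$$

*Proof.* The measure $\mu_C^p-\beta\mu_D^p=(1-\ell)\mu_C^p$ is nonnegative, and gives $[p,s)$ mass $s^{K-1}-\beta s^K$. Hence

$$U_p\le\beta\big[(v_C-v_D)X_s+S_p\big]+v_C\big(s^{K-1}-\beta s^K\big).$$

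Now use $K\int_0^1(s^{K-1}-\beta s^K)\,ds=2/(K+1)$. For the second inequality, substitute $y=s^K$, so that $K\,ds=y^{1/K}dy/y$. ∎

*Proof of Theorem 4.* At $p=0$, the first inequality of Lemma S.1 with $\varphi(y)=(v_C-v_D)y$ gives (6).

For general $p$, a treatment feasible in (1) has $X_s\le s^K$ and $v_DX_s\le S_p+1\le v_D\varepsilon+1$. We may therefore take

$$\varphi(y)=(v_C-v_D)\min\{y,\varepsilon+1/v_D\}+v_D\varepsilon.$$

By (S.4), $\int_\varepsilon^1\varphi(y)\,dy/y=\Phi(\varepsilon)$. Thus

$$W(p)\le\Phi(p^K)+\frac{2v_C}{K+1}. \tag{S.5}$$

For a lower bound, fix $\varepsilon\in[0,1)$ and set $p=\varepsilon^{1/K}$. For $y=s^K>\varepsilon$, put $X=\min\{y,\varepsilon+Q(s)/v_D\}$. Use the allocation $\xi=\mathbf 1\{t^K<X\}$ and the constant burden $\rho=v_D(X-\varepsilon)\le Q(s)$. Then $S_p=v_D\varepsilon$ and

$$U_p=v_CX^{\beta}-\rho\ge(v_C-v_D)X+v_D\varepsilon.$$

For fixed $y$, both $y^{1/K}$ and $Q(y^{1/K})$ tend to one. Fatou's lemma and (S.5) give $W(\varepsilon^{1/K})\to\Phi(\varepsilon)$.

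Taking $\varepsilon=0$ and $\varepsilon=\varepsilon^*$, and using (S.5), proves both value limits. If $p_K$ is optimal, (S.5) also gives $\Phi(p_K^K)\to\Phi(\varepsilon^*)$, so $p_K^K\to\varepsilon^*$. For $v_D\le1$, we have $\Phi(\varepsilon)=v_C-v_D+v_D[H(\varepsilon)-\theta\varepsilon]$, and (S.4) gives the explicit formulas. ∎

*Proof of Corollary 8.* Condition on the entrant's action. By Lemma 6(b), Lemma S.1 applies with $\varphi(y)=(v_C-v_D)y+v_D\varepsilon+y\,c(y^{1/K})$. The bound on the integral of $c$ gives

$$\int_\varepsilon^1\varphi(y)\,\frac{dy}{y}\le v_C-v_D+v_D\big[H(\varepsilon)-(\theta-1)\varepsilon\big]\le v_C-v_D+v_De^{1-\theta}.$$

Average over the entrant's action. ∎

## S.4 The One-Account Entrant

*Proof of Theorem 7.* Lemma 6(a) gives the upper bound $\sup_pW_1(p)$.

**The rule.** Fix $s>p$ and put $a=Q(s)$. Let $q$ be the largest point of $[p/\theta,1]$ satisfying

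$$v_D\big(\min\{s,\theta q\}^K-p^K\big)-a\big(1-(p\vee q)^K\big)\le(v_D+a)p^K. \tag{S.6}$$

The left side is continuous, nondecreasing, and negative at $p/\theta$. Hence $q>p/\theta$. Set

$$\xi=\mathbf 1\{t<\min(s,\theta q)\},\qquad\rho=a\mathbf 1\{t>p\vee q\}.$$

Then (S.6) is constraint (7). At $t=p$, which (7) does not restrict, the treatment allocates for free. If $q=1$, it allocates whenever possible and retains nothing, so it is optimal. If $q<1$, the constraint binds and the treatment maximizes the integrand of (2) on $(p,1]$. It is then optimal by the argument in (S.1). The value $u_1(s,p)$ is nonnegative. It is nondecreasing in $s$ because the feasible set expands with $s$.

Put $z=Q(p)$, and treat commitments $a\le z$ as in $R_p$. For $a>z$, use the treatment above at $t=F(m)$ when $m\ge z$. When $m<z$, withhold allocation and retain $a$.

Suppose the entrant posts $z$. Users always face $m\ge z$, so full commitment is optimal and surplus is $W_1(p)$. The entrant earns $v_Dp^K$. A lower commitment earns no more, and a commitment $a>z$ earns at most $-ap^K+(v_D+a)p^K=v_Dp^K$. This proves attainment.

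**The threshold.** Follow Section S.2, noting that $W_1(0)=W(0)$ and writing $\varepsilon=p^K$. The extended treatment now has $S_0\le(2v_D+Q(s))\varepsilon$, as does the free treatment used for $s\le p$. If $J$ is the left side of (9), then (S.2) gives $W_1(p)\le W(0)+(J-v_C)\varepsilon$.

Conversely, the treatment used to prove (S.3) satisfies (7), so $u_1(s,p)\ge u(s,0)$. For $q\ge p$, inequality (S.6) reads

$$v_D\min\{s,\theta q\}^K-a(1-q^K)\le(2v_D+a)\varepsilon.$$

Its left side is strictly increasing and vanishes at $q(s,0)\in(0,1)$. For fixed $s$, the cutoff therefore tends to $q(s,0)$ as $p\downarrow0$, and the constraint eventually binds. The comparison in Section S.2 then gives

$$K\big[u_1(s,p)-u(s,0)\big]\ge\frac{K-1}{q}(2v_D+a)\varepsilon.$$

Fatou's lemma yields $\liminf_{p\downarrow0}(W_1(p)-W(0))/p^K\ge J-v_C$.

**The limit.** Let $v_D\le1$ and $b=(2+1/v_D)\varepsilon$. A treatment satisfying (7) has $S_p\le v_D\min\{s^K,b\}$. Lemma S.1 therefore applies with $\varphi(y)=(v_C-v_D)y+v_D\min\{y,b\}$, and

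$$\int_\varepsilon^1\varphi(y)\,\frac{dy}{y}=v_C-v_D+v_D\Big[H(b)-\frac{v_C}{1+2v_D}\,b\Big].$$

By (S.4), the maximum over $\varepsilon$ is the claimed limit.

For the lower bound, fix the maximizing $\varepsilon$ and a point $y=s^K\in(\varepsilon,1)$. Allocate whenever $t<s$. Retain nothing at $p$, and on $(p,1]$ retain the constant

$$\frac{\big(v_Dy-(2v_D+a)\varepsilon\big)_+}{1-\varepsilon}\le\frac{y-\varepsilon}{1-\varepsilon}<1.$$

This satisfies (7), and respects the cap $a=Q(y^{1/K})$ for large $K$. The user earns at least $v_Cy-(v_Dy-(2v_D+a)\varepsilon)_+$, which tends to $\varphi(y)$. Fatou's lemma completes the proof. ∎

## S.5 Competing Entrants

*Proof of Proposition 9.* The first step is a zero-rent argument of the kind used for all-pay contests (Siegel, 2009). Let $Z_i$ be entrant $i$'s largest commitment, or zero if it stays out. Suppose entrants 1 and 2 both have positive expected payoffs. Then, for some $\eta\in(0,1)$, almost every action of either entrant wins with probability greater than $\eta$.

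Let $z_i=\inf\{z:\mathbb P(Z_i\le z)\ge\eta\}$. Since $\mathbb P(Z_1<z_1)\le\eta$, we have $Z_2>z_1$ almost surely. Since $\mathbb P(Z_2\le z_2)>0$, it follows that $z_2>z_1$. Symmetry gives $z_1>z_2$, a contradiction. So some entrant, say entrant 1, earns zero.

Condition on its action, with largest commitment $z$. Let $Y$ be the largest commitment of the other entrants, and use $G$ and $M$ as in Lemma 6. We claim that

$$\mathbb E\,w_D(a,\ z\vee Y\vee M)\le0\qquad\text{for }G\text{-almost every }a. \tag{S.7}$$

For $a\le z$, there is no allocation. If the rule is congestion-monotone, the left side is at most entrant 1's payoff from a single account at $a$, which is at most zero.

If entrant 1 is unbonded, then $r(z,Y\vee M)=0$ almost surely on $\{Y\vee M>z\}$. Let $A\sim G$ be independent of everything else. The law of $A\vee M$ is absolutely continuous with respect to that of $M$, since the two are the images of $dt^{K+1}$ and $dt^K$ under $Q_G$. Hence $r(z,a\vee Y\vee M)=0$ almost surely, for $G$-almost every $a>z$. The left side of (S.7) is then entrant 1's payoff from the portfolio $\{a,z\}$. This proves the claim.

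By (S.7), the averaged treatment

$$(\xi,\rho)(t)=\mathbb E_Y\,(x,r)\big(Q_G(s),\ z\vee Y\vee Q_G(t)\big)$$

is feasible in (1) at $(s,0)$ for almost every $s$. Its value $U_0$ is the conditional payoff of a user with quantile $s$. That payoff is thus at most $u(s,0)$, and integration gives the result. ∎

## S.6 Equilibrium Selection

*Proof of Proposition 10.* We let the exact amount of a commitment indicate which treatment it requests. We then add a small sale that users welcome and the entrant dislikes. Using a small-probability outcome to settle incentives is a device from virtual implementation (Abreu and Matsushima, 1992).

**Construction.** By (S.3), $W(p)\ge W(0)-v_Cp^K$. We can therefore choose $p\in(0,1)$ with $W(p)\ge V-\eta/2$. Put $z=Q(p)$. Fix $v\in(\max\{1,v_D\},v_C)$, $\delta\in(0,1/2)$, and an integer $n\ge1$.

For $0\le k\le n$, let $s_k=p+k(1-p)/n$ and $z_k=Q(s_k)$. Define $\hat m=m$ for $m\le z$ and $\hat m=z_k$ for $m\in(z_{k-1},z_k]$. For $1\le k\le n$ and $0\le j\le k$, choose distinct *codes*

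$$a_{kj}\in\big(\max\{z_{k-1},(1-\delta)z_k\},\ z_k\big).$$

Writing $R_p(a,m)$ for the allocation and burden under $R_p$, set

$$(x,r)(a_{kj},m)=(1-2\delta)R_p(z_j,\hat m)+\delta z\,\mathbf 1\{m\le z_{k-1}\}\,(1/v,\ 1). \tag{S.8}$$

A commitment $a\le z$ receives $(1-2\delta)R_p(a,m)$. All other commitments receive $(0,0)$. This rule is feasible. A code is allocated only when $m\le z_{k-1}$, its allocation probability is below one, and its burden is at most $(1-\delta)z_k$.

**Undominated commitments.** Consider a user with capacity at least $z_k$, where $k\ge1$. A code $a_{k'j}$ with $k'<k$ is dominated by $a_{kj}$, because $v<v_C$. Every commitment that is not a code is dominated by $a_{k0}$. Her commitment $a$ therefore satisfies $\hat a\ge z_k$.

It follows that a user with capacity quantile $s>p$ has $|(p\vee F(\hat a))-s|\le1/n$. A user with $s\le p$ has $p\vee F(\hat a)=p$. The same statements hold for the largest commitment and largest quantile in any set of users.

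For $j\ge1$, the treatment $R_p(z_j,m)$ is a step function of $p\vee F(m)$ with at most three jump points. The largest of at most $K$ uniform quantiles has density at most $K$. Replacing rival users' capacities by their rounded commitments thus changes the expected payoff from this treatment by at most

$$e_n=6K(v_C+1)/n.$$

This holds both for a user and for the entrant.

**The entrant's choice.** Let $M$ be the largest user commitment. Posting $z$ earns

$$\pi_z=(1-2\delta)v_D\,\mathbb P(M<z)\ge(1-2\delta)v_Dp^K>0.$$

No portfolio whose largest commitment is at most $z$ earns more.

A portfolio with a commitment above $z$ can win only if its top account is a code $a_{kj}$ and its other accounts are at most $z_{k-1}$. By congestion-monotonicity of $R_p$, the first term of (S.8) then contributes at most $\pi_z$ if $j=0$. It contributes at most $(1-2\delta)v_Dp^K+e_n$ if $j\ge1$. The second term costs the entrant at least $\delta z(1-v_D/v)p^K$. Take $n$ large enough that this cost exceeds $e_n$. Then posting $z$ is a best response, and no best response contains a commitment above $z$.

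**Surplus.** In any equilibrium of the stated kind, a user with quantile in $[s_k,s_{k+1})$, where $1\le k<n$, can obtain at least $(1-2\delta)u(s_k,p)-e_n$ by posting $a_{kk}$. Every user can obtain zero. Since $u(\cdot,p)$ is increasing with values in $[0,v_C]$, surplus is at least

$$(1-2\delta)\big(W(p)-Kv_C/n\big)-Ke_n.$$

Choosing $\delta$ small and then $n$ large makes this at least $V-\eta$.

**Existence.** Let the entrant post $z$, and let types $\kappa\le z$ commit fully, which is dominant for them. For a type $\kappa>z$, every feasible commitment belongs to, or is dominated by a member of, the finite set consisting of $z$ and the affordable codes. These sets divide the remaining types into finitely many classes of positive probability. Nash's theorem gives an equilibrium of the finite Bayesian game among users in which each class is restricted to its undominated commitments. Every omitted commitment is dominated by a retained one, so every type is optimizing. Posting $z$ is a best response for the entrant, as shown above. ∎
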